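\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{\emph{Proof:}} }
\newcommand{\epf}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE\bf Exact Conditions, Optimal Rate, and Sensor Cost for State Estimation of LTI Systems under Moving Actuator Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state estimation for discrete-time Linear Time Invariant (LTI) systems under unbounded attacks on a set of actuators that moves along a given finite graph. For each delay, we give necessary and sufficient conditions for the existence of an estimator whose error converges, and stays at zero if it starts there. Under these conditions, a bank of least-squares estimators is robust to noise and achieves every exponential decay factor in $(\rho,1)$, while no estimator achieves one below $\rho$. Here $\rho$ is the supremum of the moduli of the plant zeros along periodic attack patterns. We then count sensors, assuming that the input matrix has full column rank $p$, that sensors are attack-free, and that at most $q\le p/2$ actuators are attacked per step. If the unstable eigenvalues have geometric multiplicity at most $g$, almost every output matrix with at least $2q+\max\{2q,g\}$ rows admits such an estimator without delay, however the attack moves. Hence a moving attacker costs at most $2q$ sensors more than a static one. With delays allowed, this bound is attained for every $q$.
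\end{abstract}

\section{Introduction}
In a networked control system, commands reach the actuators through channels that an adversary may corrupt. The controller then has to estimate the state without knowing which inputs were really applied. Most guarantees for this problem assume that the corrupted channels never change. An adversary who alters packets in transit, however, can choose new targets at every sampling instant. It is therefore important to know when estimation survives such an adversary, and at what cost.

In \cite{FTD,CWH,NM}, state estimation under attacks on a fixed set of sensors is characterized by redundant observability or detectability. In \cite{Y1}, Yang, Murguia, Kuijper, and Ne\v{s}i\'c consider a fixed set of at most $q<p/2$ attacked actuators out of $p$. Their Theorem~1 gives exponential estimates for noise-free systems, provided that an Unknown Input Observer (UIO) exists for each set of at most $2q$ actuators. Sensor attacks are added in \cite{Y2}. In \cite{SSDT}, exact delayed reconstruction under fixed sensor and actuator attacks is shown to be equivalent to sparse strong observability. For supports that vary in time, recovery over a finite horizon is studied in \cite{CHT,SCV,PMV1}. The closest work in that setting is \cite{PMV2}, where Poe, Mallada, and Vidal characterize left invertibility and strong observability under sparse inputs. They leave open the sparse counterpart of strong detectability, the property behind classical UIOs \cite{H}.

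In this manuscript, we replace the hypotheses of \cite[Theorem~1]{Y1} by necessary and sufficient ones. The attacked set may move, the UIOs need not exist, and noise and delays are allowed. We also identify the best decay factor. This answers the question in \cite{PMV2}, and shows that the classical definition of strong detectability is too weak for moving supports. Our second contribution concerns the number of attack-free sensors, for input matrices of full column rank and $2q\le p$. If all nonzero eigenvalues have geometric multiplicity one, $2q+1$ generic sensors determine the state in finite time under arbitrary motion of the attack. For general dynamics, motion costs at most $2q$ additional sensors, and it can raise the required number from exactly $2q$ to exactly $4q$.

Several tools are borrowed. Selection from a bank follows \cite{CWH,Y1}, and contraction over a window is the usual argument of moving horizon estimation \cite{KM}. Lemma~\ref{ext} adapts \cite[Proposition~1]{PMV2} to graphs. Repeating a path segment on which a subspace has stabilized is an idea from pathwise observability \cite{BE}, and our dimension counts are in the spirit of \cite{SYC}.

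Section~II fixes notation and recalls two published results. Section~III presents the estimator and the main theorem. Section~IV counts sensors, and Section~V concludes.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm and its induced norm are written $|\cdot|$. A vector is $s$-sparse if its support, $\supp(\cdot)$, has at most $s$ elements. The columns of $B$ indexed by $S$ form the matrix $b_S$. ``Almost every'' refers to Lebesgue measure. The dimension of a semialgebraic set is the usual one. It does not increase under projection, and it is at most the dimension of a projection plus the largest dimension of a fiber.

\subsection{Growth rates}
\noindent\textbf{(F1)} (Berger and Wang \cite{BW}.) Let $\mathcal M$ be a bounded set of square matrices, and $\mathcal M^l$ its set of products of $l$ factors. The joint spectral radius $\lim_l\sup_{M\in\mathcal M^l}|M|^{1/l}$ equals the supremum, over $l\ge1$ and $M\in\mathcal M^l$, of the $l$-th root of the spectral radius of $M$.

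\smallskip
\noindent\textbf{(F2)} (Semi-uniform subadditive ergodic theorem; see \cite[Appendix~A]{Mo}.) Let $\mathcal T$ be a continuous self-map of a compact metric space. Let $f_k$ be upper semicontinuous functions with values in $[-\infty,\infty)$ such that $f_{k+l}\le f_k+f_l\circ\mathcal T^k$. Then some ergodic invariant probability measure satisfies $\inf_k\frac1k\int f_k=\lim_k\frac1k\max f_k$. By Kingman's theorem, $f_k/k$ tends to this value almost surely for that measure.

\section{Least-squares multi-observer estimator}
We work with the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
x^+&=Ax+B(u+a)+w,\\
y&=Cx+Da+v,
\end{aligned}\right.
\end{equation}
where $x\in\R^n$, $y\in\R^{n_y}$, the input $u\in\R^p$ is known, $a\in\R^p$ is the attack, and $w,v$ are unknown noises. The matrices are arbitrary in this section. Actuator attacks correspond to $D=0$. A zero column of $B$ paired with a unit column of $D$ models an attack on a sensor.

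Let $\mathcal G$ be a known finite directed graph in which every vertex has an outgoing edge. Each vertex $i$ carries a set $W_i\subseteq\{1,\dots,p\}$. Paths may start anywhere and may repeat vertices.

\begin{assumption}\label{as1}
There is an unknown infinite path $\sigma$ of $\mathcal G$ such that $\supp(a(k))\subseteq W_{\sigma(k)}$ for all $k\ge0$.
\end{assumption}

In the two extreme cases, the $W_i$ are all the sets of $q$ channels. The \emph{static model} has only self-loops and is the model of \cite{Y1}. The \emph{free model} has all edges and loops, so it only requires each $a(k)$ to be $q$-sparse. Dwell times and limits on the speed of relocation can also be encoded in $\mathcal G$.

An \emph{estimator with delay $d\ge0$} is any rule that computes $\hat x(k)$, $k\ge1$, from an initial guess $\hat x(0)$, the outputs up to time $k+d$, and the inputs up to time $k+d-1$. Its error is $e=\hat x-x$.

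\subsection{Silent trajectories}
A \emph{pair path} is a pair $\theta=(\sigma,\sigma')$ of paths of equal length, that is, a path of the product graph. Put $S_{\theta(k)}=W_{\sigma(k)}\cup W_{\sigma'(k)}$. A sequence $\delta$ is a \emph{silent trajectory of length $L\le\infty$} along $\theta$ if there are vectors $\alpha(k)$, supported in $S_{\theta(k)}$, such that
\begin{equation}\label{sil}
\left\{\begin{aligned}
\delta(k+1)&=A\delta(k)+B\alpha(k),\\
0&=C\delta(k)+D\alpha(k),
\end{aligned}\right.\qquad 0\le k<L.
\end{equation}
For a finite pair path $\omega$, let $V(\omega)$ be the subspace of initial values of the silent trajectories along $\omega$. Define
\[
\rho:=\sup_\delta\ \limsup_{k\to\infty}|\delta(k)|^{1/k},
\]
where $\delta$ ranges over the infinite silent trajectories. For a given delay $d$, our conditions are:

\smallskip
\noindent\textbf{(s$_1$)} Every silent trajectory of length $d+2$ with $\delta(0)=0$ has $\delta(1)=0$.

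\smallskip
\noindent\textbf{(s$_2$)} Every infinite silent trajectory tends to zero.

\begin{lemma}\label{ext}
There is $\nu\ge1$ such that every silent trajectory of finite length $L\ge\nu$ agrees with an infinite one at times $0,\dots,L-\nu$.
\end{lemma}
\pf For a vertex $i$ of the product graph, let $\mathcal V_L(i)$ be the union of the $V(\omega)$ over the pair paths with $L$ vertices that start at $i$. These are algebraic sets, and they decrease with $L$. By Hilbert's basis theorem, all of them are constant for $L\ge\nu$, for some $\nu$. A point of $\mathcal V_\nu(i)=\mathcal V_{\nu+1}(i)$ thus has a silent step into $\mathcal V_\nu(i')$ for some successor $i'$ of $i$. Iterate this from $\delta(L-\nu)\in\mathcal V_\nu(\theta(L-\nu))$.\epf

\begin{lemma}\label{unif}
Let \emph{(s$_1$)} hold. Then $\rho<\infty$, and for every $\mu>\rho$ there is $c\ge1$ such that
\begin{equation}\label{dec}
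|\delta(k)|\le c\mu^k|\delta(0)|
\end{equation}
for all $k\ge0$ and all silent trajectories of length at least $k+d+1$. Moreover, \emph{(s$_2$)} holds if and only if $\rho<1$.
\end{lemma}
\pf Along each of the finitely many pair paths with $d+2$ vertices, (s$_1$) makes $\delta(1)$ a linear function of $\delta(0)$. Hence there is $K\ge1$ such that
\begin{equation}\label{K}
|\delta(j+1)|\le K|\delta(j)|
\end{equation}
whenever the length is at least $j+d+2$. In particular, $\rho\le K$.

Let $\Omega$ be the set of pairs $(\theta,\delta)$ with $\delta$ infinite, silent along $\theta$, and $|\delta(0)|=1$. Equations \eqref{sil} say that $(\delta(k),\delta(k+1))$ lies in a subspace determined by $\theta(k)$. Together with \eqref{K}, this makes $\Omega$ compact in the product topology. Each element of $\Omega$ satisfies the open condition $|\delta(k)|<\mu^k$ for some $k\ge1$. By compactness, $k\le k_1$ can be arranged with $k_1$ independent of the element. Restart the argument at each such time, and use \eqref{K} in between. This gives \eqref{dec} for infinite trajectories, with the constant $\max\{1,K/\mu\}^{k_1}$. For a finite trajectory, use Lemma~\ref{ext} up to time $\max\{k-\nu,0\}$, and \eqref{K} for the at most $\nu$ remaining steps.

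Under (s$_2$), the same argument with the open condition $|\delta(k)|<1/2$ gives $\rho\le2^{-1/k_2}$ for some $k_2\ge1$. The converse is immediate.\epf

The number $\rho$ has a spectral description. Call $z\in\mathbb C\setminus\{0\}$ a \emph{periodic zero} if there are a pair path $\theta$ and complex sequences $\xi\not\equiv0$ and $\alpha$, all with a common period, such that $\supp(\alpha(k))\subseteq S_{\theta(k)}$ and
\begin{equation}\label{per}
\left\{\begin{aligned}
z\xi(k+1)&=A\xi(k)+B\alpha(k),\\
0&=C\xi(k)+D\alpha(k).
\end{aligned}\right.
\end{equation}
For period one, these are the usual equations of an invariant zero.

\begin{lemma}\label{spec}
Every periodic zero satisfies $|z|\le\rho$. Under \emph{(s$_1$)}, $\rho$ is the supremum of their moduli, with $\sup\emptyset=0$.
\end{lemma}
\pf The real and imaginary parts of $z^k\xi(k)$ are silent, which proves the first claim. For the second, we may assume $\rho>0$. For an infinite pair path $\theta$, let
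\[
f_k(\theta)=\log\max\{|\delta(k)|:\delta\text{ silent along }\theta,\ |\delta(0)|\le1\}.
\]
These functions are subadditive under the shift. They are upper semicontinuous by the compactness used in Lemma~\ref{unif}, and $\lim_k\frac1k\max f_k\ge\log\rho$. By (F2) and Birkhoff's theorem, there is a $\theta$ such that $\lim_kf_k(\theta)/k\ge\log\rho$ and every finite subpath of $\theta$ occurs in $\theta$ with positive frequency.

Among these subpaths, choose $\omega$ so that $V:=V(\omega)$ has least dimension. Let its occurrences start at $i_0<i_1<\cdots$, so that $i_j/j\to\tau<\infty$. Let $\eta_j$ be the part of $\theta$ at times $i_j,\dots,i_{j+1}-1$, and put $l_j=i_{j+1}-i_j$. The concatenation $\eta_j\omega$ is a subpath that begins with $\omega$. Thus $V(\eta_j\omega)\subseteq V$, and equality holds by minimality. So every point of $V$ can be steered silently along $\eta_j$ to a point of $V$.

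The $\eta_j$ can be concatenated in any order, so each such motion extends to an infinite silent trajectory. By \eqref{K}, applied to the difference of two motions, the end point is unique. This defines linear maps $\Phi_j:V\to V$. For $\mu>\rho$, the set $\mathcal M=\{\mu^{-l_j}\Phi_j:j\ge0\}$ is bounded by \eqref{dec}.

Every silent $\delta$ along $\theta$ has $\delta(i_j)\in V$ and $\delta(i_{j+1})=\Phi_j\delta(i_j)$. Therefore
\[
|\Phi_{j-1}\cdots\Phi_0|\ge K^{-i_0}\exp f_{i_j}(\theta),
\]
and the joint spectral radius of $\mathcal M$ is at least $(\rho/\mu)^\tau$. Let $0<\chi<(\rho/\mu)^\tau$. By (F1), some product of $l$ maps $\Phi_j$, whose paths have total length $L\ge l$, has an eigenvalue of modulus at least $\mu^L\chi^l\ge(\mu\chi)^L$. Write this eigenvalue as $z^L$. Steering an eigenvector along the closed path and putting $\xi(k)=z^{-k}\delta(k)$ solves \eqref{per}. Thus $z$ is a periodic zero with $|z|\ge\mu\chi$. Finally, let $\chi\uparrow(\rho/\mu)^\tau$ and $\mu\downarrow\rho$.\epf

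\subsection{Estimation strategy}
Fix a window $N\ge1$ and a weight $\beta>0$. For $k\ge1$, put $k_0=\max\{k-N,0\}$. Let $\sigma$ be a path of $\mathcal G$ on the times $k_0,\dots,k+d$. A \emph{candidate} for $\sigma$ is a pair of sequences $(\xi,\hat a)$ on these times with $\supp(\hat a(j))\subseteq W_{\sigma(j)}$. Its residual $r(\xi,\hat a)$ stacks the vectors
\begin{align*}
&\xi(j+1)-A\xi(j)-B(u(j)+\hat a(j)),&&k_0\le j<k+d,\\
&y(j)-C\xi(j)-D\hat a(j),&&k_0\le j\le k+d.
\end{align*}
Each path receives the score $\pi_\sigma(k)\ge0$ given by
\begin{equation}\label{pi}
\pi_\sigma(k)^2=\min_{\xi,\hat a}\ |\xi(k_0)-\hat x(k_0)|^2+\beta^2|r(\xi,\hat a)|^2.
\end{equation}
Let $\hat x_\sigma(k)$ be the value $\xi(k)$ of the minimizer of least norm. It is linear in $\hat x(k_0)$ and the data in the window. The estimate is
\begin{equation}\label{sel}
\hat x(k)=\hat x_{\sigma^*}(k),\qquad \sigma^*\in\arg\min_\sigma\pi_\sigma(k),
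\end{equation}
with ties broken arbitrarily. The estimator stores $N$ past estimates and $N+d+1$ samples. Our main result says that it works whenever any estimator does.

\begin{theorem}\label{main}
Consider system \eqref{sys} under Assumption~\ref{as1}, and fix $d\ge0$. The following are equivalent.

\emph{(i)} Some estimator with delay $d$ has these two properties in every execution with $w=v=0$: $e(k)\to0$, and $e\equiv0$ if $e(0)=0$.

\emph{(ii)} Conditions \emph{(s$_1$)} and \emph{(s$_2$)} hold.

\emph{(iii)} $\rho<1$, and for every $\lambda\in(\rho,1)$ there are $N,\beta,\bar c,\gamma$ such that estimator \eqref{pi}--\eqref{sel} satisfies
\begin{equation}\label{iss}
|e(k)|\le\bar c\lambda^k|e(0)|+\gamma\sum_{j=0}^{k+d}\lambda^{k-j}\big(|w(j)|+|v(j)|\big)
\end{equation}
for all $k\ge0$, initial conditions, inputs, noises, and attacks.

When they hold, $\rho$ is the supremum of the moduli of the periodic zeros, and no estimator, of any delay, satisfies \eqref{iss} with $0<\lambda<\rho$.
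\end{theorem}
\pf Clearly, (iii) implies (i).

\emph{(i)$\Rightarrow$(ii).} Let $\delta$ be silent of length $L$ along $(\sigma,\sigma')$. Write $\alpha=a-a'$, with $a(k)$ supported in $W_{\sigma(k)}$ and $a'(k)$ in $W_{\sigma'(k)}$. If $L$ is finite, continue both attacks by zero. Take $u$, $w$, $v$, and $\hat x(0)$ equal to zero. Run \eqref{sys} from $\delta(0)$ with attack $a$, and from $0$ with attack $a'$. The outputs agree before time $L$, and the states differ by $\delta$. So the two errors satisfy
\begin{equation}\label{two}
\delta(k)=e'(k)-e(k)\qquad\text{whenever }k+d<L.
\end{equation}
Taking $L=d+2$ and $\delta(0)=0$ gives (s$_1$), and taking $L=\infty$ gives (s$_2$). If an estimator of any delay satisfies \eqref{iss}, then \eqref{two} gives $|\delta(k)|\le\bar c\lambda^k|\delta(0)|$ for every infinite silent $\delta$. Hence $\lambda\ge\rho$.

\emph{(ii)$\Rightarrow$(iii).} Lemma~\ref{unif} gives $\rho<1$. Choose $\mu\in(\rho,\lambda)$, take $c$ from \eqref{dec}, and choose $N$ with $4c\mu^N\le\lambda^N$.

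We first extend \eqref{dec} to approximate solutions. Fix $1\le l\le N$ and a pair path on the times $0,\dots,l+d$. Consider sequences $(\delta,\alpha)$ on these times, with $\alpha$ supported along the path. Let $\varepsilon$ stack their defects in \eqref{sil}, omitting the state equation at time $l+d$. The map $(\delta,\alpha)\mapsto\varepsilon$ is linear, and there are finitely many such maps. So there is $\kappa_0>0$ such that $\varepsilon$ always has a preimage of norm at most $\kappa_0|\varepsilon|$. Subtracting this preimage leaves a silent trajectory of length $l+d+1$, whose last state is defined by the omitted equation. With $\kappa=(1+c)\kappa_0$, \eqref{dec} yields
\begin{equation}\label{rob}
|\delta(l)|\le c\mu^l|\delta(0)|+\kappa|\varepsilon|.
\end{equation}

Set $\beta=2\kappa\lambda^{-N}$. The true pair $(x,a)$ is a candidate for the true path. Its residual consists of the noises in the window; call its norm $n_k$. Then
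\[
\pi_{\sigma^*}(k)\le|e(k_0)|+\beta n_k.
\]
Let $(\xi,\hat a)$ be the selected minimizer, and put $\delta=\xi-x$ and $\alpha=\hat a-a$. Then $\alpha$ is supported along the pair formed by $\sigma^*$ and the true path, and \eqref{pi} gives
\begin{align*}
|\delta(k_0)|&\le\pi_{\sigma^*}(k)+|e(k_0)|\le2|e(k_0)|+\beta n_k,\\
|\varepsilon|&\le\pi_{\sigma^*}(k)/\beta+n_k\le|e(k_0)|/\beta+2n_k.
\end{align*}
Apply \eqref{rob} with $l=k-k_0$, and put $\gamma_0=c\beta+2\kappa$:
\[
|e(k)|\le\big(2c\mu^{k-k_0}+\tfrac12\lambda^N\big)|e(k_0)|+\gamma_0n_k.
\]
The coefficient in parentheses is at most $\lambda^N$ if $k\ge N$, and at most $(2c+1)\lambda^k$ if $k<N$. Iterating,
\[
|e(k)|\le(2c+1)\lambda^k|e(0)|+\gamma_0\sum_{0\le i<k/N}\lambda^{iN}n_{k-iN}.
\]
A time $j$ belongs to at most $d+2$ of these windows. If it belongs to the $i$-th, then $\lambda^{iN}\le\lambda^{k-j-N}$. This proves \eqref{iss} with $\bar c=2c+1$ and $\gamma=(d+2)\gamma_0\lambda^{-N}$. The formula for $\rho$ is Lemma~\ref{spec}.\epf

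\begin{remark}\label{rec}
Take the static model with $D=0$, and suppose, as in \cite{Y1}, that each set $S$ of at most $2q$ actuators has a UIO with error dynamics $e^+=N_Se$ and $N_S$ Schur. Started at zero and driven by zero data, this UIO returns zero. Hence $\delta^+=N_S\delta$ as long as the output vanishes. So \emph{(s$_1$)} holds with $d=0$, and $\rho$ is at most the largest spectral radius of the $N_S$. Theorem~\ref{main} therefore gives the guarantee of \cite[Theorem~1]{Y1}, now with noise. The bank has $\binom pq$ members, each working on a window, in place of $\binom pq+\binom p{2q}$ observers.
\end{remark}

\begin{remark}\label{free}
In the free model, the second property in \emph{(i)} can be omitted. Indeed, suppose that \emph{(s$_1$)} fails, and scale the offending trajectory so that $|\delta(1)|=2$. From any state at any time $k$, the attacks $a$ and $a'$ of the proof produce the same $d+2$ outputs. One of them thus forces $|e(k+1)|\ge1$. Repeating this every $d+2$ steps prevents convergence.
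\end{remark}

\noindent\textbf{Example 1:} Condition (s$_2$) is the direct analogue of strong detectability \cite{H}, but it does not suffice for any delay. Take the free model with $q=1$ and $u=0$, and let $y=(x_2,x_3,x_4)$ and
\begin{align*}
x_1^+&=\tfrac12x_1+a_1,&x_2^+&=a_1-a_2,\\
x_3^+&=a_3-a_4,&x_4^+&=x_1-a_3.
\end{align*}
On an infinite silent trajectory, $\alpha_1=\alpha_2$ and $\alpha_3=\alpha_4=\delta_1$. Once $\delta_1\ne0$, the $2$-sparsity of $\alpha$ forces $\alpha_1=0$, and $\delta_1$ halves at every later step. So (s$_2$) holds. Yet $\delta(0)=0$ and $\alpha(0)=(1,1,0,0)$ start an infinite silent trajectory with $\delta(1)\neq0$. By Remark~\ref{free}, no estimator with finite delay converges for all attacks.

\section{Number of sensors}
We now fix $(A,B)$ and ask how many rows $C$ must have. Any linear function of the state is allowed as a sensor.

\begin{assumption}\label{as2}
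$D=0$, the matrix $B$ has full column rank, and $\card(W_i)\le q$ for all $i$, where $1\le q\le p/2$.
\end{assumption}

For $\lambda\in(0,1]$, let $g(\lambda)$ be the largest geometric multiplicity of an eigenvalue of $A$ of modulus at least $\lambda$, or $0$ if there is none. Let $g_0$ be the largest geometric multiplicity of a nonzero eigenvalue, or $1$ if there is none.

\subsection{Finite-time reconstruction}
The idea is to look at the first linear dependence among consecutive states of a silent trajectory. It leaves too few free parameters for those states to lie in the kernel of a generic $C$.

\begin{theorem}\label{fin}
Consider the free model with $D=0$ and any $(A,B)$. Let $n_y\ge2q+g_0$ and
\[
T=\max\Big\{1,\Big\lceil\frac{n-2q}{n_y-2q}\Big\rceil\Big\}.
\]
For almost every $C$, condition \emph{(s$_1$)} holds with $d=0$, and every silent trajectory of length $T$ has $\delta(T-1)=0$. Hence $\rho=0$, and in the absence of noise, the last $T$ samples of $(u,y)$ determine $x(k)$ for all $k\ge T-1$.
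\end{theorem}
\pf We use the following observation three times. Let $\mathcal X$ be a semialgebraic set of $n\times j$ matrices of rank $j$, invariant under nonzero scaling, with $\dim\mathcal X\le n_yj$. Then almost every $C$ satisfies $CX\ne0$ for all $X\in\mathcal X$. Indeed, for each $X$, the equation $CX=0$ imposes $n_yj$ independent linear conditions on $C$. The pairs $(X,C)$ with $X\in\mathcal X$, $|X|=1$, and $CX=0$ thus form a set of dimension at most $(n_yj-1)+(n_yn-n_yj)<n_yn$. Its projection on the $C$ coordinate has measure zero.

First, take $j=1$ and the nonzero vectors $B\alpha$ with $\alpha$ $2q$-sparse. This set has dimension at most $2q\le n_y$. So, for almost every $C$, condition (s$_1$) holds with $d=0$. In particular, a silent trajectory that reaches zero stays there while its output vanishes.

Second, take $j=T$ and the rank-$T$ matrices $[\delta(0)\cdots\delta(T-1)]$ generated by the state equation with $2q$-sparse inputs. This set has dimension at most $n+2q(T-1)\le n_yT$. So, for almost every $C$, the states $\delta(0),\dots,\delta(T-1)$ of every silent trajectory of length $T$ are linearly dependent.

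Suppose that none of these states is zero. Choose a shortest dependent block $\delta(k),\dots,\delta(k+j)$ among them, so $j\ge1$. Then $X=[\delta(k)\cdots\delta(k+j-1)]$ has rank $j$, $CX=0$, and
\[
\delta(k+j)=\sum_{l=0}^{j-1}c_l\,\delta(k+l),
\]
where $c_0\ne0$ by minimality. Let $F$ be the companion matrix of $\varphi(t)=t^j-\sum_lc_lt^l$. Then
\begin{equation}\label{syl}
XF-AX=B\Lambda,
\end{equation}
where the columns of $\Lambda$ are $2q$-sparse.

Third, let $\mathcal X_j$ be the set of all rank-$j$ matrices that solve \eqref{syl} for some such $\Lambda$ and some real monic $\varphi$ of degree $j$ with $\varphi(0)\neq0$. Factor $\varphi=\varphi_1\varphi_2$ into real monic polynomials, where $\varphi_1$ collects the roots that are eigenvalues of $A$. There are finitely many possible $\varphi_1$; fix one, of degree $i$. Then $\varphi_2$ has $j-i$ parameters, and $\Lambda$ has at most $2qj$.

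For fixed $(\varphi,\Lambda)$, two solutions of \eqref{syl} differ by $[\xi\ A\xi\cdots A^{j-1}\xi]$, with $\xi\in\ker\varphi(A)=\ker\varphi_1(A)$. The matrix $\varphi_1(A)$ is a product of $i$ factors $A-zI$ with $z\ne0$, so this kernel has dimension at most $g_0i$. Therefore
\[
\dim\mathcal X_j\le\max_{0\le i\le j}\,(j-i+2qj+g_0i)\le n_yj.
\]
For almost every $C$, the observation excludes $CX=0$ on $\mathcal X_j$ for all $j<T$. So one of the states is zero, and $\delta(T-1)=0$ by the first step. The last claim follows because two noise-free executions with the same data differ by a silent trajectory.\epf

\begin{remark}
If $A$ is invertible and Assumption~\ref{as2} holds, then $T$ cannot be reduced for almost every $C$, even in the static model. Let $T\ge2$ and $\card(S)=2q$. Since $n+2q(T-2)>n_y(T-1)$, there is a silent trajectory of length $T-1$, with inputs supported in $S$, whose states $\delta(0),\dots,\delta(T-2)$ are not all zero. For almost every $C$, the matrix $CA^{-1}b_S$ is injective, so $\delta(k+1)=0$ forces $\delta(k)=0$. Hence $\delta(T-2)\ne0$.
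\end{remark}

\subsection{Exponential estimation}
The number $g_0$ can be as large as $n$, even when $A$ is Schur. To remove the dependence on stable eigenvalues, we show that a generic $C$ is at least as good as any designed one, and then we design one.

\begin{lemma}\label{gen}
Let Assumption~\ref{as2} hold, and let $n_y>2q$. Almost every $C\in\R^{n_y\times n}$ satisfies \emph{(s$_1$)} with $d=0$, and $\rho(C)\le\rho(C')$ for all $C'\in\R^{n_y\times n}$.
\end{lemma}
\pf For almost every $C$, all the matrices $Cb_S$ with $\card(S)\le2q$ are injective, which gives (s$_1$). By Lemma~\ref{spec}, it remains to show that, for almost every $C$, each periodic zero for $C$ is a periodic zero for every $C'$. There are countably many choices of a period and a periodic pair path, so we fix one.

Put $\zeta=1/z$ and rescale $\alpha$. Over one period, \eqref{per} becomes
\[
\xi(k+1)=\zeta A\xi(k)+B\alpha(k),\qquad C\xi(k)=0.
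\]
Let $R(C,\zeta)$ be the tall matrix of this linear system in $\xi$ and the permitted entries of $\alpha$. Since $B$ is injective, every nonzero solution has $\xi\not\equiv0$. The matrix $R(C,0)$ has a kernel exactly when some $Cb_{S_{\theta(k)}}$ has one. Among complex matrices $C$, this happens on a set of codimension at least $n_y-2q+1\ge2$.

In particular, the maximal minors of $R$ are not all zero. Let $\Delta(C,\zeta)$ be their greatest common divisor in $\R[C,\zeta]$. Each minor is homogeneous in the entries of $C$, and hence so is $\Delta$. The complex zeros of $\Delta(\cdot,0)$ lie in a set of codimension at least two, so $\Delta(\cdot,0)$ is a nonzero constant. By homogeneity, $\Delta$ does not depend on $C$.

By Gauss's lemma, the minors divided by $\Delta$ are coprime in $\R(C)[\zeta]$. Clearing denominators in a B\'ezout identity, some polynomial combination of these quotients equals a nonzero polynomial $f(C)$. Suppose that $f(C)\neq0$ and that $R(C,\zeta)$ has a kernel. Then $\Delta(\zeta)=0$, and so $R(C',\zeta)$ has a kernel for every $C'$.\epf

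\begin{theorem}\label{exp}
Consider the free model under Assumption~\ref{as2}. Let $\lambda\in(0,1]$ and
\[
n_y\ge2q+\max\{2q,g(\lambda)\}.
\]
Then almost every $C$ satisfies \emph{(s$_1$)} with $d=0$, and $\rho<\lambda$. In particular, statement \emph{(iii)} of Theorem~\ref{main} holds without delay.
\end{theorem}
\pf By Lemma~\ref{gen}, it suffices to find one $C'$ with $n_y$ rows and $\rho(C')<\lambda$. Let $m=\max\{2q,g(\lambda)\}$. Choose $H\in\R^{m\times n}$ that is injective on the range of each $b_S$ with $\card(S)\le2q$, and on each complex eigenspace of $A$ whose eigenvalue has modulus at least $\lambda$. These are finitely many subspaces of dimension at most $m$, so almost every $H$ will do.

Let $\mathcal N\subseteq\ker H$ be the unobservable subspace of $(A,H)$. The restriction of $A$ to $\mathcal N$ has spectral radius less than $\lambda$. Let $\Pi:\R^n\to\R^n/\mathcal N$ be the quotient map, and define $\bar A$ by $\bar A\Pi=\Pi A$. Since $\bar A$ is observable from $m$ outputs, its eigenvalues have geometric multiplicity at most $m$. Theorem~\ref{fin}, applied to $(\bar A,\Pi B)$, gives a matrix $\bar C$ with $n_y$ rows for which all infinite silent trajectories are eventually zero.

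Put $C'=\bar C\Pi$, and let $\delta$ be infinite and silent for $(A,B,C')$. Then $\Pi\delta$ is silent for $(\bar A,\Pi B,\bar C)$, so $\delta(k)\in\mathcal N$ for all large $k$. For these $k$, we have $B\alpha(k)\in\mathcal N\subseteq\ker H$, and hence $\alpha(k)=0$. Thus $\delta$ eventually evolves in $\mathcal N$ under $A$. So $\rho(C')$ is at most the spectral radius of this restriction, which is less than $\lambda$.\epf

\subsection{The cost of a moving attacker}
Let $m_{\rm st}$ be the least $n_y$ for which some $C$ and some delay satisfy the equivalent statements of Theorem~\ref{main} in the static model. Define $m_{\rm fr}$ in the same way for the free model.

\begin{theorem}\label{cost}
Under Assumption~\ref{as2}, every pair $(A,B)$ satisfies
\begin{equation}\label{chain}
m_{\rm st}\le m_{\rm fr}\le m_{\rm st}+2q\le2m_{\rm st}.
\end{equation}
For every $q\ge1$, there is a pair with $n=p=2q(2q+1)$ and $B$ invertible such that $m_{\rm st}=2q$ and $m_{\rm fr}=4q$.
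\end{theorem}
\pf The first inequality is clear. By Theorem~\ref{exp} with $\lambda=1$, the others follow once we show that $m_{\rm st}\ge\max\{2q,g(1)\}$.

If $n_y<g(1)$, then $C$ annihilates an eigenvector whose eigenvalue has modulus at least one, and (s$_2$) fails. Now let $n_y<2q$. Fix $d$ and a set $S$ of $2q$ actuators, and take $L$ with $2qL>n_y(L+d)$. Starting from $\delta(0)=0$, some nonzero input, supported in $S$ and on the times $0,\dots,L-1$, gives zero output up to time $L+d$. At the first time when this input is nonzero, (s$_1$) is violated. This proves \eqref{chain}.

For the second claim, let $h=2q+1$. Consider a ring of $h$ cells $x_i\in\R^{2q}$, each with $2q$ actuators:
\begin{equation}\label{ring}
x_i^+=x_{i-1}+Q_i(u_i+a_i),\qquad i\in\mathbb Z/h\mathbb Z.
\end{equation}
Here $[Q_0\cdots Q_{h-1}]$ is a $2q\times2qh$ Vandermonde matrix with distinct nodes, so any $2q$ of its columns are independent.

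In the static model, take $y=x_0$. Following the content of cell $0$ once around the ring gives
\[
\delta_0(k+h)=\delta_0(k)+\sum_{i=1}^hQ_i\,\alpha_i(k+i-1).
\]
The sum involves at most $2q$ columns of the Vandermonde matrix. So if $\delta_0(k)=\delta_0(k+h)=0$, then every $\alpha_i(k+i-1)$ is zero. On an infinite silent trajectory, it follows that $\alpha(k)=0$ for $k\ge h-1$. The content of each cell then reaches cell $0$ unchanged, so $\delta(k)=0$ for $k\ge h-1$. This is (s$_2$). If $\delta(0)=0$, extend $\delta$ and $\alpha$ by zero to negative times. The identity for $k=1-h,\dots,0$ then gives $\alpha(0)=0$, using only the outputs up to time $h$. This is (s$_1$) with $d=h-1$. Hence $m_{\rm st}=2q$.

In the free model, let $C$ be any matrix with $n_y\le4q-1$ rows. For $k=0,\dots,h-1$, let $\alpha(k)$ be supported on the $2q$ actuators of cell $k+1$. All these injections act on the content that starts in cell $0$. The requirement $\delta(h)=\delta(0)$ therefore amounts to the $2q$ equations
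\[
\sum_{k=0}^{h-1}Q_{k+1}\,\alpha_{k+1}(k)=0.
\]
Add the equations $C\delta(k)=0$ for $0\le k<h$. In total, there are at most $2q+h(4q-1)=4qh-1$ homogeneous linear equations in the $4qh$ unknown entries of $\delta(0)$ and $\alpha$. So a nonzero solution exists, and it has $\delta\not\equiv0$ because $B$ is invertible. Its periodic extension is silent and violates (s$_2$). Thus $m_{\rm fr}\ge4q$, and \eqref{chain} gives equality.\epf

\noindent\textbf{Example 2:} Take the ring \eqref{ring} with $2q<n_y<4q$. Apply Lemma~\ref{gen} in the static model, with $C'$ given by $y=x_0$ and additional zero rows. Almost every $C$ then has all $Cb_S$ with $\card(S)\le2q$ injective, and $\rho=0$. These are the rank and strong detectability conditions for the existence of UIOs \cite{H}, so \cite[Theorem~1]{Y1} applies. By the proof above, no estimator converges for all attacks once the $q$ attacked actuators may move. The time-invariance assumption in that theorem therefore cannot simply be deleted.

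\section{Conclusion}
We have characterized when the state of an LTI system can be estimated, with a given delay, under attacks that move along a finite graph, and we have identified the infimum of the achievable decay factors. For attack-free sensors, input matrices of full column rank, and $q\le p/2$, unrestricted motion of the attack costs at most $2q$ additional sensors, and this bound is attained.

The estimator is not claimed to be efficient: in the free model it compares $\binom pq^{N+d+1}$ paths, and our choice of $N$ rests on compactness. We have also not determined whether some Schur matrix $A$ needs all of the $4q$ sensors that Theorem~\ref{exp} provides.

\end{document}
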